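# A dimension-reducing method that uses only gradient signs and admits singular Hessians

Claude

*Autonomous unpublished manuscript*

**Abstract**

A method for computing a critical point of $f:\mathscr D\subset\mathbb R^n\to\mathbb R$ from the signs of its partial derivatives is presented. It needs no initial guess and no numerical value of $f$ or of its derivatives. Suppose that $f$ is real analytic and that there is a point in every neighborhood of which each partial derivative takes both signs; this holds if $f$ is coercive or has a strict local extremum. Then the method converges R-quadratically to a critical point, even if the Hessian is singular and the critical points are not isolated. Accuracy $\varepsilon$ costs $O(\log\log(1/\varepsilon))$ one-dimensional equations and $O(\log(1/\varepsilon))$ signs, with constants depending on $f$. The same holds if $f$ has a nondegenerate critical point near which its Hessian is Hölder continuous.

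For $C^2$ functions whose critical points exist and are all nondegenerate, a second method needs $(n+o(1))\log_2(1/\varepsilon)$ signs. Among deterministic sign methods, the factor $n$ is optimal, no constant factor serves all strictly convex analytic functions of two variables, and no rate at all serves all strictly convex $C^\infty$ functions of two variables.

*Keywords:* Dimension-reducing method; Gradient signs; Bisection; Singular Hessian; Łojasiewicz inequality; R-quadratic convergence

*AMS classification:* 65K10; 90C30; 65H10; 32B20

## 1. Introduction

We consider the computation of a critical point of a continuously differentiable function

$$f:\mathscr D\subset\mathbb R^n\to\mathbb R, \tag{1.1}$$

when the components $g_1,\dots,g_n$ of its gradient are so imprecise that only their signs can be used. For $n=1$, bisection locates a change of sign within $\varepsilon$ from $\log_2(1/\varepsilon)+O(1)$ signs, however degenerate the critical point is. We ask how much of this survives for $n>1$.

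The dimension-reducing method of Grapsa and Vrahatis [9] solves $n$ one-dimensional equations by bisection in each iteration. By their Theorem 2.1, it converges with order two to a critical point $x^*$, provided that the Hessian at $x^*$ is nonsingular, that $\partial_ng_i(x^*)\ne0$ for every $i$, and that $n-1$ components of the initial guess are close to those of $x^*$. The order is derived from the theorem on Newton's method, so a Lipschitz condition on the Hessian has to be understood. Signs suffice for the bisections, but the step that follows them uses the values of the second derivatives, or finite differences in their place.

Fast convergence at singular solutions has since been studied under error bounds (see [15]), and by deflation for isolated zeros of finite multiplicity [7, 13]. These methods use numerical values of derivatives.

The results based on signs rest on other assumptions. Hollender, Lawrence and Segal-Halevi [10] report finding no proof of a logarithmic upper bound for characteristic bisection [18]. Under monotonicity conditions, they reach a residual $\varepsilon$ with $O(\log^2(1/\varepsilon))$ evaluations for $n=2$ and $O(\log^{\lceil(n+1)/2\rceil}(1/\varepsilon))$ in general. Anikin, Gornov, Zarodnyuk and Gasnikov [1] obtain $O(\log(1/\varepsilon))$ signs by box splitting, under conditions of diagonal dominance type; their scheme can fail on strongly convex quadratics. For convex functions there are also methods that compare function values or read signs of derivatives in arbitrary directions [11, 12, 16]. These complexity bounds are uniform over their classes, whereas ours, like the theorem of [9], are asymptotic for each fixed function.

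In this paper we keep the reduction to one-dimensional equations, and we dispense with the Hessian values, the conditions $\partial_ng_i\neq0$ and the initial guess. For analytic functions we also dispense with nonsingularity: it is enough that every $g_i$ change sign at some common point. The method converges to a critical point with R-order two, solves a bounded number of equations per iteration on average, and uses $O(\log(1/\varepsilon))$ signs in all. The constants depend on $f$. To our knowledge, no such result was available for degenerate critical points.

The difficulty is that the set where $g_i$ has a given sign may approach the solution as a thin curved cusp. We therefore bisect along polynomial curves, which are required to stay away from the zeros of polynomials fitted to the earlier roots. Locating boundary points by bisection and fitting a model to them is familiar from learning with queries [2], and so is the trial of a countable list of hypotheses [8].

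Section 2 contains the method and the main theorem. Section 3 allows random errors in the signs. Section 4 gives a method with the best leading constant for nondegenerate problems, and Section 5 gives lower bounds. We end with some concluding remarks.

## 2. The sign-only dimension-reducing method and its convergence

**Notation.** The set $\mathscr D$ is open and known to the method, $f\in C^1(\mathscr D)$ and $g=\nabla f$. We write $|\cdot|$ for the maximum norm, in which distances are measured, $\|\cdot\|$ for the Euclidean norm, and $e_i$ for the unit vectors. A *sign* is one evaluation of $\operatorname{sgn}g_i(x)\in\{-1,0,1\}$. A *rational box* is a product of compact intervals with rational endpoints; some of these intervals may be single points. We put

$$U_i=\{x\in\mathscr D:g_i(x)>0\},\qquad U_{n+i}=\{x\in\mathscr D:g_i(x)<0\},\qquad i=1,\dots,n,$$

$$\Delta(x)=\max_{1\le j\le2n}\operatorname{dist}(x,U_j),\qquad Z=\{x\in\mathscr D:\Delta(x)=0\}. \tag{2.1}$$

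The points of $Z$ are called *crossing points*. They are critical points by continuity. Every strict local extremum is a crossing point, by the mean value theorem on the coordinate lines through it.

Fix an integer $d\ge2$. A *model* consists of a center $x\in\mathbb R^n$, polynomial curves $\gamma_1,\dots,\gamma_{2n}$ with $\gamma_j(0)=x$, and polynomials $P_1,\dots,P_{2n}$ in $n$ variables. All degrees are at most $d$, and all coefficients lie in $[-d,d]$. We identify a model with its vector of coefficients. The curve $\gamma_j$ is meant to reach $x$ from inside $U_j$, and $P_j$ is meant to be small on the boundary $\partial U_j$.

The curves map $[0,1]$ into $\{|x|\le d(d+1)\}$. Let $L=L(n,d)\ge1$ be an integer that is a Lipschitz constant for all these curves on $[0,1]$ and for all these polynomials on $\{|x|\le d(d+1)+1\}$.

An *input* consists of integers $d\ge2$, $q\ge1$ and $b_0\ge d$ with $2^{b_0}\ge4L$, and of a rational box $\mathscr B$ of models. It determines the sequences

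$$b_{k+1}=\lceil(1+1/d)b_k\rceil,\qquad \rho_k=2^{-b_k},\qquad t_k=\rho_k^d,\qquad \eta_k=\rho_kt_k^q=\rho_k^{dq+1}. \tag{2.2}$$

We require of an input that all points within distance $Lt_0$ of the centers of its models lie in $\mathscr D$. Note that $L\rho_k\le1/4$ and $b_{k+1}\le(1+2/d)b_k$.

The algorithm stores iterates $x^0,x^1,\dots$, and approximate roots of one-dimensional equations, which we call *pivots*.

**Algorithm 1.** One run of the sign-only method

1. Read the input $\{d;q;b_0;\mathscr B\}$. No iterate or pivot is stored.
2. Choose a model in $\mathscr B$ with the following properties, and stop if there is none:
   - (C1) $|P_j(\gamma_j(t))|\ge t^q$ for all $j$ and all $t\in[0,t_0]$;
   - (C2) $|P_j(z)|\le\eta_k$ for every stored pivot $z$, where $(j,k)$ is its label;
   - (C3) $|x-x^k|\le\rho_k$ for every stored iterate $x^k$.
3. Set $k=0$.
4. Test whether $\gamma_j(t_k)\in U_j$ for all $j$. If not, go to Step 6.
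5. The model has *passed level* $k$. If $x^k$ is not yet stored, store as $x^k$ a point of $\rho_k\mathbb Z^n$ nearest to $x$. Increase $k$ by one and go to Step 4.
6. If $k=0$, stop. Otherwise take $j$ with $\gamma_j(t_k)\notin U_j$, and recall that $\gamma_j(t_{k-1})\in U_j$. Apply $(dq+3)b_k$ bisection steps to $[t_k,t_{k-1}]$, keeping an interval whose right end is mapped into $U_j$ by $\gamma_j$ and whose left end is not.
7. Let $\hat t$ be an end of the last interval. Store a point $z$ of $\rho_k\eta_k\mathbb Z^n$ nearest to $\gamma_j(\hat t)$ as a pivot with label $(j,k)$. Go to Step 2.

Step 6 solves one equation $g_i(\gamma_j(t))=0$ in one unknown. There are countably many inputs. The *sign-only method* lists them in a fixed order and runs Algorithm 1 on each in turn, moving to the next input when a run stops.

The last interval in Step 6 has length at most $\rho_k^2\eta_k$, and its image meets $\partial U_j$. Hence each pivot $z$ has an associated point $w$ with

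$$w=\gamma_j(t)\in\partial U_j,\qquad t_k\le t\le t_{k-1},\qquad |z-w|\le\rho_k\eta_k. \tag{2.3}$$

Consequently, for every polynomial $P$ of any model,

$$|P(z)-P(w)|\le\eta_k/4. \tag{2.4}$$

We first show that each level produces boundedly many pivots. The determinant argument is the one used to bound the eluder dimension of linear classes [17].

**Lemma 2.1.** *In any run, the number of pivots with a given label $(j,k)$ is at most a constant $M=M(n,d,q)$.*

**Proof.** Write $\rho=\rho_k$, $\eta=\eta_k$ and $\nu=\binom{n+d}{n}$. Let $z_1,\dots,z_m$ be the first $m$ pivots with this label. Let $u_i\in\mathbb R^\nu$ be the coefficient vector of the polynomial $P_j$ of the model that produced $z_i$. Let $v_i\in\mathbb R^\nu$ be the vector of the monomials evaluated at $z_i$. These vectors have Euclidean norm at most some $B=B(n,d)$. By (C1), (C2) and (2.4),

$$|u_i^Tv_a|\le\eta\quad(a<i),\qquad |u_i^Tv_i|\ge t_k^q-\frac\eta4\ge\frac{\eta}{2\rho}\ge2\eta. \tag{2.5}$$

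Thus $\|v_i-v_a\|\ge\eta/B$ for $a\neq i$, and a comparison of volumes gives

$$m\le(1+2B^2/\eta)^\nu. \tag{2.6}$$

Put $\mu=\nu(dq+1)+1$. If $m<\mu$ there is nothing to prove. Otherwise define $G_i=\eta^2I+\sum_{a\le i}v_av_a^T$ for $0\le i\le\mu$. By (2.5), $u_i^TG_{i-1}u_i\le(B^2+\mu)\eta^2$. The Cauchy–Schwarz inequality then yields

$$\frac{\det G_i}{\det G_{i-1}}=1+v_i^TG_{i-1}^{-1}v_i\ge\frac{(u_i^Tv_i)^2}{u_i^TG_{i-1}u_i}\ge\frac1{4(B^2+\mu)\rho^2}.$$

Now $\det G_0=\eta^{2\nu}=\rho^{2(\mu-1)}$ and $\det G_\mu\le(1+\mu B^2)^\nu$. Multiplying the $\mu$ inequalities, we obtain

$$\rho^{-2}\le\bigl(4(B^2+\mu)\bigr)^\mu(1+\mu B^2)^\nu.$$

So $\eta=\rho^{dq+1}$ has a positive lower bound depending only on $n,d,q$, and (2.6) gives the assertion. □

**Lemma 2.2.** *A run that does not stop stores all the iterates $x^k$, and there is $\bar x\in Z$ with $|x^k-\bar x|\le\rho_k$ for all $k$. Until $x^k$ is stored, the run solves at most $2nMk$ equations and uses $O(b_k)$ signs.*

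**Proof.** Before $x^k$ is stored, pivots arise only at the levels $1,\dots,k$, so there are at most $2nMk$ of them. Hence at most $2nMk+1$ models are chosen, and each is tested at no more than $k+1$ levels. In particular, $x^k$ is eventually stored. The tests use $O((k+1)^2)$ signs, and the bisections use at most $2nM(dq+3)\sum_{i\le k}b_i$. Both numbers are $O(b_k)$, since $b_k$ grows geometrically.

Let $c^k$ be the center that was rounded to $x^k$. For $k'>k$ we have $|c^{k'}-x^k|\le\rho_k$. Indeed, either (C3) imposed this inequality, or $x^k$ and $x^{k'}$ come from the same model. Thus $\{c^k\}$ is a Cauchy sequence in a compact subset of $\mathscr D$, and its limit $\bar x$ satisfies $|x^k-\bar x|\le\rho_k$. Passing level $k$ implies $\Delta(c^k)\le Lt_k$, and so $\Delta(\bar x)=0$. □

It remains to find an input on which the run does not stop. The following property provides one.

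**Definition 2.3.** A point $x^*\in Z$ is of *finite type* if there are a rational box $X$ with $x^*\in X\subset\mathscr D$, polynomial curves $\gamma_j^*$ with $\gamma_j^*(0)=x^*$, polynomials $P_j^*$, positive integers $q,\ell$, and numbers $s>q\ell$ and $C>0$ such that, for $j=1,\dots,2n$:

- (F1) $\gamma_j^*(t)\in U_j$ and $|P_j^*(\gamma_j^*(t))|\ge t^q$ for all small $t>0$;
- (F2) $|P_j^*(w)|\le C|w-x^*|^s$ for all $w\in\partial U_j$ near $x^*$;
- (F3) $|x-x^*|^\ell\le C\Delta(x)$ for all $x\in X$.

**Lemma 2.4.** *If there is a crossing point of finite type, then there is an input on which Algorithm 1 does not stop, whatever choices it makes.*

**Proof.** Take $q$ from Definition 2.3. Since $s>q\ell$, we can fix $d>\ell$ so large that $(x^*,\gamma^*,P^*)$ is a model and

$$ds/\ell>(1+2/d)(dq+1). \tag{2.7}$$

Next take $b_0$ large, in particular so that (F1) holds on $(0,t_0]$ and the closed $Lt_0$-neighborhood of $X$ lies in $\mathscr D$. Finally, take a rational box $\mathscr B$ of models that contains $(x^*,\gamma^*,P^*)$, has its centers in $X$, and is so small that all its models pass level $0$. This is possible because the sets $U_j$ are open. The constants below do not depend on $b_0$, $\mathscr B$ or $k$.

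The run cannot stop in Step 6. We show that $(x^*,\gamma^*,P^*)$ is always available in Step 2. It satisfies (C1) by (F1).

If a model in $\mathscr B$ passes level $k$, then by (F3) its center satisfies

$$|x-x^*|\le(CLt_k)^{1/\ell}=(CL)^{1/\ell}\rho_k^{d/\ell}. \tag{2.8}$$

For large $b_0$ this is at most $\rho_k/2$ for every $k$. Hence $|x^k-x^*|\le\rho_k$, which is (C3).

Let $z$ be a pivot with label $(j,k)$, and let $w$ be as in (2.3). The model that produced $z$ passed level $k-1$. By (2.8),

$$|w-x^*|\le Lt_{k-1}+(CLt_{k-1})^{1/\ell}\le C'\rho_{k-1}^{d/\ell}.$$

For large $b_0$, (F2) and (2.7) therefore give

$$|P_j^*(w)|\le C''\rho_{k-1}^{ds/\ell}\le\tfrac12\rho_{k-1}^{(1+2/d)(dq+1)}\le\tfrac12\eta_k.$$

Together with (2.4), this proves (C2). □

Recall that a subset of $\mathscr D$ is *semianalytic* if, near each point of $\mathscr D$, it is given by a Boolean combination of sign conditions on finitely many analytic functions. The sets $U_j$ are semianalytic if $f$ is analytic, and also if $f$ is $C^1$ and semialgebraic. We use the following classical facts [3, 14].

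- (S1) Closures in $\mathscr D$, finite intersections and differences of semianalytic sets are semianalytic. A nonempty semianalytic set has a point near which it is an analytic submanifold.
- (S2) If $x^*\in\mathscr D$ lies in the closure of a semianalytic set $S$, there is an analytic curve $\gamma$, defined near $0$, with $\gamma(0)=x^*$ and $\gamma(t)\in S$ for small $t>0$ (curve selection).
- (S3) The distance to a nonempty semianalytic set that is relatively compact in $\mathscr D$ is a subanalytic function. If $\varphi,\psi$ are continuous subanalytic functions on a compact box and $\varphi$ vanishes wherever $\psi$ does, then $|\varphi|^\ell\le C|\psi|$ for some $C$ and some positive integer $\ell$ (Łojasiewicz inequality).

We can now prove the main result.

**Theorem 2.5.** *Let $f\in C^1(\mathscr D)$ satisfy one of the following conditions.*

(a) *The sets $U_j$ are semianalytic, and $Z\ne\emptyset$.*

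(b) *There is a critical point $x^*$ near which $f$ has a Hölder continuous Hessian, and the Hessian at $x^*$ is nonsingular.*

(c) *There is a local extremum $x^*$ near which $|g(x)|\ge c|x-x^*|^\ell$ and $f\in C^{\ell^2+2}$, for some $c>0$ and some integer $\ell\ge1$.*

*Then the sign-only method reaches a run that does not stop. In this run let $y^p$ be the first iterate $x^k$ with $b_k\ge2^p$. There are a critical point $\bar x\in Z$ and a constant $K$, depending on $f$, such that*

$$|y^p-\bar x|\le2^{-2^p},\qquad p=0,1,\dots, \tag{2.9}$$

*and $y^p$ is obtained with at most $K(p+1)$ one-dimensional equations and $K2^p$ signs, the earlier runs included.*

**Proof.** Suppose first that a crossing point of finite type exists. By Lemma 2.4 the method reaches a run that does not stop, and the runs before it have a finite total cost. We apply Lemma 2.2 to this run. The index $k$ of $y^p$ satisfies $k\le dp$, because $(1+1/d)^d\ge2$. It also satisfies $b_k\le\max\{b_0,2^{p+1}\}$. All the assertions follow, so it remains to find a point of finite type in each case.

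*Case* (a). By (S1), $Z$ is semianalytic, and near one of its points it is the graph of a map over an open set in some $m\ge0$ of the coordinates. Choose $x^*$ on this graph with these $m$ coordinates rational. Let $X$ be a small rational box containing $x^*$ in which these coordinates are fixed. Then $X\cap Z=\{x^*\}$.

Since $\operatorname{dist}(x,U_j)\le|x-x^*|$, the values of $\Delta$ on $X$ are unchanged when each $U_j$ is intersected with a suitable compact cube in $\mathscr D$. Hence (S3) gives (F3) for some $\ell$.

On a ball around $x^*$, the set $U_j$ is given by sign conditions on finitely many analytic functions, none identically zero. Let $h_j$ be their product. Where $h_j\ne0$ all these signs are locally constant, so $h_j$ vanishes on $\partial U_j$.

The set $U_j$ is open and the zero set of $h_j$ is nowhere dense. Thus $x^*$ lies in the closure of $U_j\cap\{h_j\ne0\}$. By (S2) there is an analytic curve $\tilde\gamma_j$ that starts at $x^*$ and enters this set. Choose $q\ge1$ such that every $h_j\circ\tilde\gamma_j$ vanishes at $0$ to order at most $q$.

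Let $\gamma_j^*$ be the Taylor polynomial of $\tilde\gamma_j$ of degree $q$. Along $\tilde\gamma_j$ each factor of $h_j$ has order at most $q$, and passing to $\gamma_j^*$ changes it by $O(t^{q+1})$. So each factor keeps its leading term. It follows that $\gamma_j^*(t)\in U_j$ and $|h_j(\gamma_j^*(t))|\ge c't^q$ for small $t>0$, with $c'>0$.

Let $P_j^*$ be a large multiple of the Taylor polynomial of $h_j$ at $x^*$ of degree $q\ell$. The Taylor remainder is $O(|x-x^*|^{q\ell+1})$, so (F1) and (F2) hold with $s=q\ell+1$.

*Case* (b). Let $\alpha>0$ be the Hölder exponent, and put $H_i=\nabla g_i(x^*)\neq0$. Take $\gamma_i^*(t)=x^*+tH_i$ and $\gamma_{n+i}^*(t)=x^*-tH_i$. Let $P_i^*=P_{n+i}^*$ be a large multiple of $H_i^T(x-x^*)$. Since $g_i$ vanishes on the boundaries of $U_i$ and $U_{n+i}$ in $\mathscr D$, (F1) and (F2) hold with $q=1$ and $s=1+\alpha$. In particular $x^*\in Z$.

Within distance $\Delta(x)$ of a point $x$ near $x^*$, each $g_i$ takes a nonnegative value and a nonpositive value. As $g$ is Lipschitz continuous there,

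$$|g(x)|\le C'\Delta(x). \tag{2.10}$$

Nonsingularity gives $|x-x^*|\le C''|g(x)|$. So (F3) holds with $\ell=1$ on a small box, and $s>q\ell$.

*Case* (c). We may assume that $x^*$ is a minimum. Let $r=\|x-x^*\|>0$ be small. On the ball $\|y-x\|\le r/2$ we have $\|g(y)\|>c'r^\ell$, with $c'>0$ independent of $x$. Hence $f(y)+c'r^\ell\|y-x\|$ attains its minimum over this ball on the boundary. This gives

$$f(x)\ge f(x^*)+c'r^{\ell+1}/2.$$

Thus the first nonzero derivative at $0$ of $t\mapsto f(x^*+te_i)-f(x^*)$ is positive and has even order at most $\ell+1$. Consequently $\pm g_i(x^*\pm te_i)\ge c''t^\ell$ for small $t>0$, with $c''>0$.

Take the curves $x^*\pm te_i$, and large multiples of the Taylor polynomials of the $g_i$ of degree $\ell^2$. Then (F1) and (F2) hold with $q=\ell$ and $s=\ell^2+1$. Inequality (2.10) holds as before and gives (F3). □

**Corollary 2.6.** *The conclusions of Theorem 2.5 hold for every analytic $f$ with a strict local extremum, and for every analytic $f:\mathbb R^n\to\mathbb R$ with $f(x)\to\infty$ as $|x|\to\infty$.*

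**Proof.** A strict local extremum belongs to $Z$. In the second case let $x^*$ be a global minimizer. On each coordinate line through $x^*$ the function is analytic and nonconstant, so its restriction has a strict local minimum at $x^*$. Hence $x^*\in Z$. In both cases (a) applies. □

**Remark 2.7.** If $\mathscr D$ contains only one critical point, that point is the limit. Thus case (b), on a small neighborhood of $x^*$, covers the situation of [9, Theorem 2.1]. The order in (2.9) is an R-order, and the average number of equations per iteration is a constant depending on $f$, rather than $n$.

**Remark 2.8.** For a fixed input, Step 2 is a first-order formula over the reals with a fixed number of variables and bounded degrees. Before $x^k$ is stored, it has $O(k+1)$ inequalities with rational coefficients of $O(b_k)$ bits. Cylindrical algebraic decomposition [5] decides such a formula, and finds an algebraic solution, in time polynomial in $b_k$. The polynomial depends on the input.

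## 3. The method with imprecise signs

The order of the cost is unchanged when the signs are themselves unreliable. We use the backtracking search of Feige, Raghavan, Peleg and Upfal [6], in a form that needs no monotonicity along the curve.

**Theorem 3.1.** *Let $f$ be as in Theorem 2.5, and let $0<\delta<1$. Suppose that each sign, conditionally on the past, is correct with probability at least a known number $\beta>1/2$. Then Steps 4 and 6 can be implemented so that the conclusions of Theorem 2.5 hold with probability at least $1-\delta$, with a finite random $K$.*

**Proof.** Number the membership tests of Step 4 and the bisections of Step 6 consecutively through all runs. Allow the $i$th operation the failure probability $\delta_i=\delta/(2i^2)$, so that $\sum\delta_i<\delta$. A membership test is decided by the majority of $O(\log(1/\delta_i))$ answers.

For a bisection, consider the infinite binary tree of the dyadic subintervals of $[t_k,t_{k-1}]$. Call an interval *good* if $\gamma_j$ maps its right end into $U_j$ and its left end outside $U_j$. If no earlier operation has failed, the root is good.

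We walk on the tree, starting at the root. In each step we test the ends and the midpoint of the current interval, with a constant number of repetitions that makes all three results correct with probability at least $3/4$. If the interval appears good, we move to the half that appears good. Otherwise we move to the parent, or stay if we are at the root.

Let $\Phi$ be the number of good intervals minus the number of other intervals on the path from the root to the current interval. A correct step raises $\Phi$ by one, and no step lowers it by more than one. Put $h=(dq+3)b_k$. By Azuma's inequality, $\Phi>h$ after $O(h+\log(1/\delta_i))$ steps, with probability at least $1-\delta_i$. The current interval is then contained in a good interval of length at most $2^{-h}$. So Step 7 yields (2.3), which is the only property of the pivots used in Section 2.

Suppose that no operation fails. Then $O((k+1)^2)$ operations precede the iterate $x^k$ of the last run. The terms $\log(1/\delta_i)$ therefore contribute $O((k+1)^2\log(k+2))=O(b_k)$ signs. □

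## 4. A dimension-reducing method with the optimal number of signs

From now on the signs are exact, and $\xi_N$ denotes the current approximation of a method after $N$ signs. At a nondegenerate point the leading constant can be made independent of $f$. We estimate the rows of the Hessian up to positive factors by bisection, much as gradient directions are estimated in [19]. We then reuse the matrix for many steps, as in [4].

Call $(x,r)$, with $r>0$, a *bracket* if the closed cube with center $x$ and radius $r$ lies in $\mathscr D$, and each $g_i$ takes a positive and a negative value among the points $x\pm re_j$. This can be checked with $2n^2$ signs.

Bisection for $\psi(s)=0$ will keep the left half if $\psi$ is positive at the midpoint, and the right half otherwise. It returns the midpoint of its last interval. Suppose that the initial interval contains $s^*$ and that $|\psi(s)-(s-s^*)|\le\epsilon$ on it. Then each left end is at most $s^*+\epsilon$, and each right end is at least $s^*-\epsilon$. So, if the last interval has length $\lambda$, the result $\hat s$ satisfies

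$$|\hat s-s^*|\le\epsilon+\lambda/2. \tag{4.1}$$

**Algorithm 2.** A round with integer parameter $m\ge2$, starting from a bracket $(x,r)$

1. Set $R=4^mr$ and $v_i=(\operatorname{sgn}g_i(x+Re_j))_{j=1}^n$ for each $i$.
2. For all $i,j$, compute $a_{ij}$ by $2m$ bisection steps for $-g_i(x+R(e_j-av_i))=0$, $a\in[-1,1]$. Set $A=[a_{ij}]$.
3. Set $y^0=x$ and $R_p=2^{-mp}R$. For $p=0,\dots,m^2-1$, compute each $s_i$ by $m+1$ bisection steps for $g_i(y^p+s_iA^{-1}e_i)=0$, $s_i\in[-R_p,R_p]$, and set $y^{p+1}=y^p+A^{-1}s$.
4. Set $x'=y^{m^2}$ and $r'=2^{3m-m^3}r$. The round *succeeds* if $(x',r')$ is a bracket and $|x'-x|\le mr$.

Otherwise the round fails. It also fails if $A$ is singular or a sign outside $\mathscr D$ is requested. For fixed $n$, the number of signs in a round is at most

$$nm^2(m+1)+(2m+3)n^2=\bigl(n+O(1/m)\bigr)\log_2(r/r'). \tag{4.2}$$

**Lemma 4.1.** *Let $f$ be $C^2$ near a critical point $x^*$ with nonsingular Hessian. There are a neighborhood $W$ of $x^*$, numbers $\kappa$ and $m_0\ge2$, and radii $\bar r_m>0$ with the following property. If $m\ge m_0$ and $(x,r)$ is a bracket with $x\in W$ and $r\le\bar r_m$, then $|x-x^*|\le\kappa r$ and the round with parameter $m$ succeeds.*

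**Proof.** Dividing each $g_i$ by a positive constant changes no sign. So we may assume that each row $J_i$ of $J=g'(x^*)$ has absolute sum one. The constants in the $O$-terms below do not depend on $m$.

Each $g_i$ has a zero within distance $r$ of $x$, so $|g(x)|=O(r)$. For small $W$, nonsingularity gives $|x-x^*|\le\kappa r$. Choose $\bar r_m$ so small that all points $y$ with $|y-x^*|\le mR$ lie in $\mathscr D$ and satisfy

$$|g(y)-J(y-x^*)|\le4^{-m}|y-x^*|.$$

For large $m_0$, this covers all the points used below.

For $|u|\le2$ we have $g(x+Ru)/R=Ju+O(4^{-m})$. So the $j$th entry of $v_i$ equals $\operatorname{sgn}J_{ij}$ unless $J_{ij}=O(4^{-m})$, and hence $J_iv_i=1+O(4^{-m})$. The function in Step 2, divided by $R$, is therefore $a-J_{ij}+O(4^{-m})$. By (4.1), $A=J+O(4^{-m})$. Thus $A$ is invertible and $A^{-1}=O(1)$ for large $m_0$.

We claim that $|A(y^p-x^*)|\le R_p$. For $p=0$ this follows from $|x-x^*|\le\kappa4^{-m}R$. If it holds for $p$, then for $|s_i|\le R_p$,

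$$g_i(y^p+s_iA^{-1}e_i)=s_i+[A(y^p-x^*)]_i+O(4^{-m}R_p).$$

For large $m_0$ the error term is at most $R_{p+1}/2$. The last bisection interval has length $R_{p+1}$, so (4.1) gives the claim for $p+1$.

It follows that $|x'-x^*|=O(R_{m^2})=O(2^{-m}r')$. Hence $g_i(x'\pm r'e_j)/r'=\pm J_{ij}+O(2^{-m})$. Each row of $J$ has an entry of modulus at least $1/n$, so $(x',r')$ is a bracket. Finally, $|x'-x|\le(\kappa+1)r\le mr$. □

A run of the second method has as input an integer $k_0\ge2$ and a rational pair $(x^0,r_0)$, with $r_0>0$, such that the closed cube with center $x^0$ and radius $2k_0r_0$ lies in $\mathscr D$. It stops if this pair is not a bracket. Otherwise it goes through phases $k=k_0,k_0+1,\dots$.

Phase $k$ begins with $m=k$ and performs rounds until it has reduced $r$ by a factor of at least $2^{k^5}$. A success replaces $(x,r)$ by $(x',r')$. A failure lowers $m$ by one, and the run stops if $m$ reaches $1$. As before, the inputs are tried in a fixed order, and $\xi_N$ is the current $x$.

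**Theorem 4.2.** *Suppose that $f\in C^2(\mathscr D)$ has a critical point and that its Hessian is nonsingular at every critical point. Then the second method converges to a critical point $\bar x$, and*

$$|\xi_N-\bar x|\le2^{-(1-o(1))N/n}\qquad(N\to\infty). \tag{4.3}$$

**Proof.** Number the successes of a run $i=0,1,\dots$. The $i$th one starts with $r\le4^{-i}r_0$ and has $m\le k_0+i$. So the total displacement of $x$ is at most $\sum_i(k_0+i)4^{-i}r_0\le2k_0r_0$.

Apply Lemma 4.1 at any critical point $x^*$, with $m_0$ an integer. Take $k_0=m_0$, a small $r_0\le\bar r_{m_0}$, and $x^0$ so close to $x^*$ that $(x^0,r_0)$ is a bracket and the cube of radius $2k_0r_0$ around $x^0$ lies in $W\cap\mathscr D$. On this input no round with parameter $m_0$ fails, so the run does not stop.

Consider the first run that does not stop. Its centers converge to some $\bar x\in\mathscr D$, and its radii tend to zero. Hence $\bar x$ is critical, and Lemma 4.1 applies at $\bar x$. Fix a large $m_1$. From some phase on, no round with parameter $m_1$ fails, so only parameters $m\ge m_1$ occur.

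Up to any moment of phase $k$, the failed rounds and the round in progress have used $O(\sum_{i\le k}i\cdot i^3)=O(k^5)$ signs. By (4.2),

$$N\le\bigl(n+O(1/m_1)\bigr)\log_2(r_0/r)+O(k^5)+C(m_1),$$

where $C(m_1)$ accounts for the earlier runs and phases. On the other hand, $\log_2(r_0/r)\ge\sum_{k_0\le i<k}i^5$, which is of order $k^6$. Since $m_1$ is arbitrary, $N\le(n+o(1))\log_2(1/r)$. Now $|\xi_N-\bar x|\le\kappa r$ gives (4.3). □

The hypothesis holds on a small neighborhood of any nondegenerate critical point of a $C^2$ function. No Hölder or Lipschitz condition is needed here.

## 5. Lower bounds for sign methods

A *sign method* is any deterministic rule that chooses each sign to be evaluated, and each approximation $\xi_N$, from the previous answers. Here $\mathscr D=\mathbb R^n$. Part (a) below is the usual counting argument; compare the worst-case bounds in [1].

**Theorem 5.1.** *Fix a sign method.*

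(a) *For almost every $x^*$, the function $f(x)=\|x-x^*\|^2$ gives $|\xi_N-x^*|\ge N^{-2/n}2^{-N/n}$ for all large $N$.*

(b) *Let $n=2$ and $\theta>0$. There is a strictly convex, coercive, analytic $f$ whose minimizer satisfies $|\xi_N-x^*|\ge2^{-\theta N}$ for all large $N$.*

(c) *Let $n=2$ and $\varepsilon_N\to0$. There is a strictly convex, coercive $f\in C^\infty$ whose minimizer satisfies $|\xi_N-x^*|\ge\varepsilon_N$ for infinitely many $N$.*

**Proof.** Over all sequences of answers, at most $3^N$ points can be used in the first $N$ evaluations. In particular, only countably many points can ever be used.

(a) If $x^*$ lies outside a countable union of hyperplanes, no answer is zero, and $\xi_N$ takes at most $2^N$ values. So the points $x^*$ that violate the inequality for a given $N$ have measure at most $2^nN^{-2}$. The Borel–Cantelli lemma gives the assertion.

For (b) and (c), write $u=x_2-x_1$ and take

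$$f(x)=\tfrac12(u-b)^2+\int_0^{x_1}\psi(t)\,dt,\qquad g_1=\psi(x_1)-(u-b),\qquad g_2=u-b. \tag{5.1}$$

If $\psi$ is continuous, strictly increasing and has a zero, then $f$ is strictly convex and coercive, and this zero is $x_1^*$. By the Borel–Cantelli lemma we can fix $b$ such that, for all large $N$,

$$|u-b|\ge4^{-N} \tag{5.2}$$

at every point that can be used in the first $N$ evaluations.

(b) Choose odd integers $D\ge3$ and $m$ with $2/(D+1)+4D/m<\theta$. Identify the polynomials of degree at most $D$ with their coefficient vectors in $\mathbb R^{D+1}$. Let $\mathscr C$ be a cube around $y+y^D$, so small that all its members $V$ have $V'>0$ on $\mathbb R$. Put $\psi=(V^{-1})^m$, where $V^{-1}$ is the inverse function. Then $f$ is analytic, $x_1^*=V(0)$, and

$$\operatorname{sgn}g_1(x)=\operatorname{sgn}(x_1-V(y)),\qquad y=(u-b)^{1/m}.$$

Let $N$ be large and $\sigma=4^{-N/m}$. Up to a null set, the first $N$ answers divide $\mathscr C$ into at most $2^N$ closed convex cells. By (5.2), each cell is cut out of $\mathscr C$ by bounds on $V(y)$ at nodes $y$ with $|y|\ge\sigma$.

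Discard the cells of volume less than $4^{-N}$, and those lying entirely within distance $N^{-2}$ of $\partial\mathscr C$. Their total volume is $O(N^{-2})$. Let $E$ be a remaining cell and $V_0$ its centroid. Below, $c$ denotes positive constants independent of $N$ and $E$.

We use the classical inclusion $-(E-V_0)\subset(D+1)(E-V_0)$, valid for every convex body in $\mathbb R^{D+1}$. It shows that $V_0$ has distance at least $cN^{-2}$ from $\partial\mathscr C$. Since the diameter of $E$ is at least $4^{-N/(D+1)}$, it also gives a polynomial $T$ with

$$V_0\pm T\in E,\qquad\|T\|\ge c\,4^{-N/(D+1)}.$$

Write $T=T_1T_2$, where the real monic polynomial $T_1$ collects the complex roots of modulus less than $\sigma/2$. The degrees and the coefficients of $T_1$ are bounded, so $\|T_2\|$ and $\|T\|$ are comparable. At every node,

$$|T_2(y)|\le(2/\sigma)^D|T(y)|.$$

Moreover $T_2(y)=T_2(0)\prod(1-y/\zeta)$ with all $|\zeta|\ge\sigma/2$, so $|T_2(0)|\ge c\sigma^D\|T\|$.

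For small $c$, the polynomials $V_0\pm cN^{-2}\sigma^DT_2$ thus satisfy the bounds at the nodes and lie in $\mathscr C$. So they lie in $E$, and the range of $V(0)$ on $E$ has length at least

$$\lambda_N=cN^{-2}\sigma^{2D}4^{-N/(D+1)}.$$

Consider a section of $E$ on which $V(0)$ is constant, and the cones over it whose vertices minimize and maximize $V(0)$ on $E$. They show that the section has area at most $(D+1)\operatorname{vol}(E)/\lambda_N$. As $\xi_N$ is constant in the interior of $E$, the inequality $|\xi_N-x^*|<N^{-2}\lambda_N$ holds on at most a fraction $2(D+1)N^{-2}$ of $E$.

By the Borel–Cantelli lemma, almost every $V\in\mathscr C$ has $|\xi_N-x^*|\ge N^{-2}\lambda_N$ for all large $N$. By the choice of $D$ and $m$, this bound eventually exceeds $2^{-\theta N}$.

(c) We construct compact intervals $I_0=[0,1]\supset I_1\supset\cdots$ and functions $\psi_j=\sum_{i\le j}c_i\chi_i$ with $c_i>0$. Here $\chi_i\in C^\infty$ vanishes on $I_i$, is strictly increasing on each side of $I_i$, and is bounded together with each of its derivatives. We keep $\psi_j(x_1)\ne u-b$ at all points that can ever be used. The zero function has this property by (5.2), and keeping it excludes only countably many values of each $c_j$.

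Given $\psi_j$, take $N_j$ larger than its predecessors with $\varepsilon_{N_j}\le|I_j|/6$. Apply the method to (5.1) with $\psi=\psi_j$. One of the two outer thirds of $I_j$ has distance at least $|I_j|/6$ from the first component of $\xi_{N_j}$. Let this third be $I_{j+1}$.

The first $N_j$ answers are nonzero, so they are unchanged by any sufficiently small uniform perturbation of $\psi_j$. We take all later $c_i$ so small that $\sum_{i>j}c_i\chi_i$ is such a perturbation, and that $c_i\chi_i$ has $C^i$-norm at most $2^{-i}$.

The limit $\psi$ is $C^\infty$ and strictly increasing, and it vanishes at the common point of the $I_j$. For this $\psi$ we have $|\xi_{N_j}-x^*|\ge\varepsilon_{N_j}$ for every $j$. □

**Remark 5.2.** The condition $Z\neq\emptyset$ in Theorem 2.5(a) cannot be replaced by the existence of a critical point. For $f(x)=(x_1-a)^3+x_2^2+\dots+x_n^2$, a sign method receives the same answers for all but countably many $a$. So it converges to the critical point for at most countably many $a$.

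## 6. Concluding remarks

For an analytic function with a crossing point, the signs of the gradient give a critical point at the cost of one-dimensional bisection, up to a factor depending on the function. The number of one-dimensional equations is $O(\log\log(1/\varepsilon))$, as in [9], although the Hessian may be singular and is never evaluated. For deterministic methods, Theorem 5.1 shows that the order $\log(1/\varepsilon)$ is optimal, that the factor must depend on the function, and that $C^\infty$ smoothness cannot replace analyticity. When all critical points are nondegenerate, the best factor is $n$.

The results are asymptotic. The search through the inputs and the choice of the models can be very expensive, and we make no claim about practical performance. As in [9], the limit is a critical point and need not be a minimizer. The proofs of Theorem 2.5(a), (b) and Theorem 4.2 do not use that $g$ is a gradient, so they apply to systems $g(x)=0$ as well. We have not determined the best factor at a given degenerate point, or the least smoothness needed in Theorem 2.5(c).
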